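# Where the Free Matrix Lunch Ends

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online prediction of real $n\times n$ density matrices under the losses $-\frac1\alpha\log\operatorname{tr}(XW^\alpha)$, $-1\le\alpha\le1$. On a finite alphabet all of them reduce to the log loss. The limit $\alpha=0$ is the matrix entropic loss, under which eigenvectors can be learned at no extra regret, and $\alpha=1$ is the log trace loss. We show that the entropic loss is the last member of this family for which eigenvectors are free. For fixed $n\ge2$ and $0<\alpha\le1$, every algorithm has worst-case regret at least $(\kappa/2-o(1))\log T$ over $T$ trials, where $\kappa=\frac{(n-1)(n+2)}{2+(1-\alpha)n}$ exceeds the classical $n-1$. We also give an algorithm that attains this constant. For $-1\le\alpha<0$ the free lunch survives: Laplace and Krichevsky-Trofimov smoothing of the best density matrix so far have exactly their classical worst-case regret at every horizon. These losses are improper, so a free matrix lunch does not require properness.

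## 1 Introduction

We consider sequential prediction in which both the prediction $W$ and the outcome $X$ are density matrices, that is, positive semidefinite matrices of unit trace. Prediction on an alphabet of size $n$ is the special case in which every outcome is one of the dyads $e_ie_i^\top$. Under log loss its minimax regret is $\frac{n-1}2\log T+O(1)$, or $\frac12\log T$ per parameter. A real density matrix has
$$d:=(n-1)(n+2)/2$$
parameters, and the additional ones describe its eigenvectors.

Warmuth [17] asked when these additional parameters can be learned without additional regret, and called this a *free matrix lunch* (FML). Koolen, Kotłowski and Warmuth [10] found one. Under the matrix entropic loss $-\operatorname{tr}(X\log W)$, the matrix Laplace and Krichevsky-Trofimov (KT) estimators have the same worst-case regret as the classical ones. They also reported counterexamples for the minimax algorithm under two improper losses, one being the log trace loss $-\log\operatorname{tr}(XW)$. They suggested that properness is necessary, and asked which features of a loss produce the FML.

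The log trace loss has since been studied as a quantum version of portfolio selection. Exponential weights has regret at most $d\log T+O(1)$ there [18, 11]. Li and Tseng [11] ruled out bounds $O(n^\gamma\log T)$ with $\gamma<2$, and a lower bound $\frac{n^2-1}2\log T-O(1)$ for complex matrices is reported in [15]. So eigenvectors are free under one extension of the log loss and expensive under another.

In this paper we locate the boundary between these two behaviors. We join the two losses by the family $-\frac1\alpha\log\operatorname{tr}(XW^\alpha)$, which on dyads consists of the Petz-Rényi divergences [14]. For every fixed $n\ge2$ and $\alpha\in[-1,1]$ we prove that the minimax regret is $(\kappa_\alpha/2+o(1))\log T$, where
$$\kappa_\alpha=n-1\quad(\alpha\le0),\qquad\qquad\frac1{\kappa_\alpha}=\frac{1-\alpha}{n-1}+\frac\alpha d\quad(\alpha\ge0).\tag{1}$$

For positive $\alpha$, the effective number of parameters is thus a weighted harmonic mean of the classical count and the matrix count. In particular, the theorems of [10] do not extend to any $\alpha>0$, even in the leading term. For $\alpha<0$ they extend with exact equality of regrets, although the loss is improper. To our knowledge the leading constant was not known for any $\alpha\notin\{0,1\}$.

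**Paper outline** Section 2 introduces the losses. Section 3 proves the FML for $\alpha\le0$, then the lower bound for $\alpha>0$, and then the upper bounds. Section 4 discusses properness and computation, and Section 5 lists open questions. The technical lemmas are proven in the appendices.

## 2 Setup

All matrices are real and $n\ge2$. In trial $t$ the algorithm chooses a density matrix $W_{t-1}$, sees a density matrix $X_t$, and pays $\ell(W_{t-1},X_t)$. The loss depends on a fixed $\alpha\in[-1,1]$:
$$\ell(W,X):=-\tfrac1\alpha\log\operatorname{tr}(XW^\alpha)\quad(\alpha\ne0),\qquad\ell(W,X):=-\operatorname{tr}(X\log W)\quad(\alpha=0).$$
We use these formulas for all positive definite $W$. For singular $W$ we take the increasing limit of $\ell(W+\varepsilon I,X)$ as $\varepsilon\downarrow0$, which makes $\ell$ jointly lower semicontinuous. We need three properties.

- **(P1)** $\ell(cW,X)=\ell(W,X)-\log c$, and $W\preceq W'$ implies $\ell(W',X)\le\ell(W,X)$. The latter follows from the Löwner-Heinz theorem.
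- **(P2)** $\ell(W,X)\ge-\log\operatorname{tr}(XW)$, by the power mean inequality.
- **(P3)** For $\alpha>0$, the function $e^{-\ell(W,X)}$ is concave in $W$. Indeed, it is homogeneous of degree one, and its superlevel sets are convex because $W^\alpha$ is operator concave.

By (P3), for $\alpha>0$ the loss is convex and strategies can be *mixed*. Given a prior $\pi$ on strategies, predicting with their exponentially weighted average has total loss at most $-\log\int e^{-\text{loss}}\,d\pi$ [3].

Let $L_t(U):=\sum_{s\le t}\ell(U,X_s)$. A *leader* $U_t$ is a density matrix minimizing $L_t$, and $L_t^*:=L_t(U_t)$. The regret is $\sum_{t\le T}\ell(W_{t-1},X_t)-L_T^*$, and $R_T(\alpha)$ denotes its minimax value.

Suppose all outcomes are of the form $e_ie_i^\top$. By (P2), replacing $W$ by its diagonal never increases the loss, and a diagonal $W$ pays $-\log W_{ii}$. This is the classical game, so for every $\alpha$ we have [3]
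$$R_T(\alpha)\ge\tfrac{n-1}2\log T-O(1).\tag{2}$$

For density matrices $V,U$ we define
$$D_0(V,U):=\operatorname{tr}\big(V(\log V-\log U)\big),\qquad D_\alpha(V,U):=\frac{1-\operatorname{tr}(V^{1-\alpha}U^\alpha)}\alpha\quad(0<\alpha<1),$$
and $h(V,U):=\|\sqrt V-\sqrt U\|_F$. For $0<\alpha<1$ there are constants $c_\alpha,C_\alpha>0$ with
$$c_\alpha\,h(V,U)^2\le D_\alpha(V,U)\le C_\alpha\,h(V,U)^2.\tag{3}$$
To see this, write $V=\sum_ia_iv_iv_i^\top$ and $U=\sum_jb_ju_ju_j^\top$. Then $\alpha D_\alpha$ and $h^2$ are the sums, with weights $(v_i^\top u_j)^2$, of $(1-\alpha)a_i+\alpha b_j-a_i^{1-\alpha}b_j^\alpha$ and of $(\sqrt{a_i}-\sqrt{b_j})^2$. The ratio of these two expressions extends to a positive continuous function of $a_i/b_j\in[0,\infty]$.

Throughout, asymptotic notation refers to $T\to\infty$ with $n$ and $\alpha$ fixed.

## 3 The Price of the Eigenvectors

We begin with the losses for which eigenvectors are free. We then construct an adversary for all remaining losses, and give two algorithms against it. The first is simple and has an explicit bound. The second attains the optimal constant.

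### 3.1 Laplace and KT

For $\alpha=0$ the leader is the average outcome, and the estimators of [10] smooth this average. For general $\alpha$ we smooth the leader. The *add-$c$ strategy* predicts with $W_0=I/n$ and
$$W_t:=\frac{tU_t+cI}{t+nc}.$$
Laplace is $c=1$ and KT is $c=\frac12$.

**Theorem 1** (Improper FML). *Let $-1\le\alpha\le0$ and $c\ge\frac12$. For every $T$, the classical and matrix add-$c$ strategies both have worst-case regret exactly $\sum_{t=0}^{T-1}\log\frac{t+nc}{t+c}$.*

The proof rests on two lemmas, proven in Appendices A and B. The first says that the cumulative loss grows away from the leader. Its part (a) is a matrix form of an inequality for Augustin means [13, Lemma 13]; see [4, 12] for related quantum results.

**Lemma 1.** *Let $-1\le\alpha<1$ and $t\ge1$, and let $U$ be a density matrix.*

*(a) $L_t(U)-L_t^*\ge t\,D_{\max(\alpha,0)}(U_t,U)$. In particular, the leader is unique.*

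*(b) If $0<\alpha<1$, the ratios $r_s:=\operatorname{tr}(X_sU^\alpha)/\operatorname{tr}(X_sU_t^\alpha)$ satisfy*
$$\sum_{s\le t}\min\{1,(r_s-1)^2\}\le C\,t\,D_\alpha(U_t,U),$$
*where $C$ depends only on $\alpha$.*

The second lemma says that one smoothed matrix dominates all density matrices at once, after each is discounted by its divergence.

**Lemma 2.** *For density matrices $V,U$, real $\tau>0$ and $0<\alpha<1$,*
$$e^{-\tau D_0(V,U)}\,U\preceq V+\frac{I-V}{2\tau+1},\qquad\qquad e^{-\tau D_\alpha(V,U)}\,U\preceq V+\frac{I-V}{2(1-\alpha)\tau}.$$

*Proof of Theorem 1.* Let $\Gamma_t:=L_t(U_{t+1})-L_t^*$. For $t\ge1$, Lemmas 1(a) and 2 together with $\frac1{2t+1}\le\frac c{t+c}$ give
$$e^{-\Gamma_t}U_{t+1}\preceq U_t+\frac c{t+c}(I-U_t)=\frac{t+nc}{t+c}\,W_t.$$
For $t=0$ the outer inequality reads $U_1\preceq I$, which also holds. By (P1),
$$\ell(W_t,X_{t+1})-\log\frac{t+nc}{t+c}\le\ell(U_{t+1},X_{t+1})+\Gamma_t=L_{t+1}^*-L_t^*.$$
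Summing over $t$ proves the upper bound. On classical data the unique leader is the diagonal matrix of frequencies, so the strategy is the classical one. The constant sequence $X_t=e_1e_1^\top$ attains the bound. $\square$

### 3.2 The Lower Bound

**Theorem 2** (No FML for positive $\alpha$). *Let $0<\alpha\le1$. Even if all outcomes are dyads, every algorithm has worst-case regret at least*
$$\frac{\kappa_\alpha}2\log T-O(\log\log T),\qquad\text{where}\quad\kappa_\alpha=\frac{(n-1)(n+2)}{2+(1-\alpha)n}>n-1.$$

Nature keeps a current density matrix and draws a dyad for which that matrix is the best prediction. It then moves the matrix slightly toward the dyad, and uses the final matrix as the comparator. Martingale adversaries of this type appear in [1]. The constant arises as the trace of the gradient covariance against the inverse Hessian, as in Takeuchi's criterion [16].

*Proof.* For a positive definite density matrix $W$, let $y$ have density $y^\top W^\alpha y$ with respect to the Gaussian $N(0,W^{1-\alpha})$. This density integrates to $\operatorname{tr}W=1$. Let $\mu_W$ be the law of $x=y/|y|$. Then
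$$\mathbb E_{\mu_W}\Big[\frac{xx^\top}{x^\top W^\alpha x}\Big]=W^{1-\alpha}.$$
By the inequalities of Jensen and Hölder, every density matrix $W'$ satisfies
$$\mathbb E_{\mu_W}\big[\ell(W',xx^\top)-\ell(W,xx^\top)\big]\ge-\tfrac1\alpha\log\operatorname{tr}(W^{1-\alpha}W'^{\,\alpha})\ge0.\tag{4}$$

Now write $W=(I+Z)/n$, where $Z$ ranges over the $d$-dimensional space of traceless symmetric matrices with the Frobenius norm. Put $f(Z,x):=\ell(W,xx^\top)$. Near $Z=0$ this function is smooth, with derivatives bounded uniformly in $x$, and
$$f(Z,x)=\log n-x^\top Zx+\tfrac{1-\alpha}2\,x^\top Z^2x+\tfrac\alpha2(x^\top Zx)^2+O(\|Z\|^3).$$
For uniform $x$ we have $\mathbb E\,x^\top Z^2x=\|Z\|^2/n$ and $\mathbb E(x^\top Zx)^2=v\|Z\|^2$ with $v:=\frac2{n(n+2)}$. So at $Z=0$ the gradient has covariance $v\,\mathrm{Id}$. The Hessian there is positive semidefinite, with mean $j\,\mathrm{Id}$ for $j:=\frac{1-\alpha}n+\alpha v$. Note that $dv/j=\kappa_\alpha$. The density of $\mu_W$ with respect to the uniform law is proportional to $(x^\top W^\alpha x)(x^\top W^{\alpha-1}x)^{-(n+2)/2}$, and hence equals $1+O(\|Z\|)$.

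Let $\varepsilon:=1/\log T$, $m:=\log^3T$ and $Z_0:=0$. In trial $t$, Nature draws $x_t\sim\mu_{(I+Z_{t-1})/n}$, plays $x_tx_t^\top$, and sets
$$g_t:=\nabla f(Z_{t-1},x_t),\qquad Z_t:=Z_{t-1}-\frac{\mathbf 1\{\|Z_{t-1}\|\le\varepsilon\}}{j\,(m+t)}\,g_t.$$
For large $T$ we always have $\|Z_t\|\le2\varepsilon$. By (4), $g_t$ has conditional mean zero, so $Z_t$ is a martingale. The conditional covariance of $g_t$ is $v\,\mathrm{Id}+O(\varepsilon)$, and $H_t:=\nabla^2f(0,x_t)$ has conditional mean $j\,\mathrm{Id}+O(\varepsilon)$. The indicator can vanish only if $\|Z_T\|>\varepsilon$. Since $\mathbb E\|Z_T\|^2=O(1/m)$, this event has probability $O(1/(m\varepsilon^2))=O(\varepsilon)$.

By (4), the expected regret is at least $\sum_t\mathbb E[f(Z_{t-1},x_t)-f(Z_T,x_t)]$. With $\Delta_t:=Z_T-Z_{t-1}$, Taylor's theorem gives
$$f(Z_{t-1},x_t)-f(Z_T,x_t)\ge-\langle g_t,\Delta_t\rangle-\tfrac12\langle\Delta_t,H_t\Delta_t\rangle-O(\varepsilon)\|\Delta_t\|^2.$$
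Given the first $t$ trials, $Z_T-Z_t$ has mean zero and covariance at most $\frac{v+O(\varepsilon)}{j^2(m+t)}\mathrm{Id}$. Therefore $\mathbb E\|\Delta_t\|^2=O(1/(m+t))$, and
$$-\mathbb E\langle g_t,\Delta_t\rangle=-\mathbb E\langle g_t,Z_t-Z_{t-1}\rangle\ge\frac{dv-O(\varepsilon)}{j(m+t)}=\frac{\kappa_\alpha-O(\varepsilon)}{m+t},$$
$$\mathbb E\langle\Delta_t,H_t\Delta_t\rangle\le\mathbb E[\operatorname{tr}H_t]\,\frac{v+O(\varepsilon)}{j^2(m+t)}+\frac{O(1)}{(m+t)^2}\le\frac{\kappa_\alpha+O(\varepsilon)}{m+t}.$$
The expected regret is thus at least $(\frac{\kappa_\alpha}2-O(\varepsilon))\sum_{t\le T}\frac1{m+t}=\frac{\kappa_\alpha}2\log T-O(\log\log T)$. $\square$

### 3.3 The Smoothed Leader

Let $0<\alpha<1$. Write $V^{[\tau]}$ for the matrix $V+\frac{I-V}{2(1-\alpha)\tau}$ normalized to unit trace. By Lemma 2 and (P1), all density matrices $V,U,X$ satisfy
$$\ell(V^{[\tau]},X)\le\ell(U,X)+\tau D_\alpha(V,U)+\frac{n-1}{2(1-\alpha)\tau}.\tag{5}$$
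The *smoothed leader* predicts with $W_0=I/n$ and $W_t=U_t^{[t]}$.

**Theorem 3** (Linear price). *For $0<\alpha<1$ and every $T$, the smoothed leader has regret at most*
$$B_T:=\log n+\frac{n-1}{2(1-\alpha)}(1+\log T).$$

*Proof.* Since $U_1\preceq nW_0$, the first trial costs at most $L_1^*+\log n$. For $t\ge1$, apply (5) with $V=U_t$, $U=U_{t+1}$ and $\tau=t$, and then Lemma 1(a). This gives $\ell(W_t,X_{t+1})\le L_{t+1}^*-L_t^*+\frac{n-1}{2(1-\alpha)t}$. Now sum over $t$. $\square$

For fixed $\alpha$, the ratio of $\frac{n-1}{1-\alpha}$ to $\kappa_\alpha$ tends to one as $n$ grows. We next close the gap in every dimension.

### 3.4 The Exact Constant

**Theorem 4** (Exact price). *For every fixed $n\ge2$ and $\alpha\in[-1,1]$, we have $R_T(\alpha)=(\kappa_\alpha/2+o(1))\log T$ with $\kappa_\alpha$ as in (1).*

For $\alpha\le0$ this follows from (2) and Theorem 1 with $c=\frac12$. For $\alpha>0$ the lower bound is Theorem 2. The upper bound for $\alpha=1$ is proven in Appendix E. For the rest of this section let $0<\alpha<1$.

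The algorithm combines two sources of curvature. One is the divergence $D_\alpha$ used above, and the other is the logarithm in the loss. The second can be used with its sharp constant only among matrices that agree up to a factor close to one. We therefore first confine the comparator $U_T$ to such a set.

Fix $\delta\in(0,\frac12]$. Constants may now also depend on $\delta$, and $T$ is large. Call an outcome sequence *regular* if $L_t(U_T)\le L_t^*+2B_T+\log T$ for all $t\le T$. By Lemma 1(a) and (3), there is a number $\Lambda=\Theta(\log T)$, depending only on $n,\alpha,T$, such that every regular sequence satisfies
$$h(U_t,U_T)^2\le\Lambda/t\qquad(1\le t\le T).\tag{6}$$

Let $K:=\lceil\exp\sqrt{\log T}\rceil$. For each $t\in\{K^2,K^3,\dots\}$ below $T$, the trials $t+1,\dots,\min(Kt,T)$ form an *epoch*. At its start the algorithm knows
$$\varphi:=\frac1{Kt},\qquad\mathcal B:=\{\text{density matrices }U:\ h(U,U_t)^2\le\Lambda/t\}.$$
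A *cell* is a nonempty closed set $\mathcal C\subseteq\mathcal B$ such that $(U+\varphi I)^\alpha\preceq(1+\delta)(U'+\varphi I)^\alpha$ for all $U,U'\in\mathcal C$. The next two lemmas are proven in Appendices C and D.

**Lemma 3.** *The set $\mathcal B$ is covered by $K^{O(1)}$ cells. Moreover, the set of $U\in\mathcal B$ with no eigenvalue in the open interval $(\varphi/K,\ K^{2/(1-\alpha)}\varphi)$ is either empty or a single cell.*

**Lemma 4.** *Let $\rho:=(1+\delta)^2$ and $M_\delta:=\rho^4(1+d(\rho-1)^2)$. Every cell $\mathcal C$ has a strategy for the epoch with the following guarantee. On regular sequences with $U_T\in\mathcal C$, its loss in the epoch exceeds that of $U_T$ by at most $M_\delta\frac{\kappa_\alpha}2\log K+O(\log\log T)$.*

*Proof of Theorem 4 for $0<\alpha<1$.* The *main strategy* runs the smoothed leader for the first $K^2$ trials, at regret $O(\log K)$. In each epoch it mixes the strategies of Lemma 4. The single cell of Lemma 3, if there is one, gets prior weight $\frac12$. The remaining weight is spread evenly over the covering cells.

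On a regular sequence, $U_T\in\mathcal B$ in every epoch by (6). Since $\varphi$ shrinks by a factor $K$ per epoch, each eigenvalue of $U_T$ lies in the interval of Lemma 3 in only $O(1)$ epochs. Mixing therefore costs $O(\log K)$ in $O(1)$ epochs, and $\log2$ in each of the others. There are at most $\log T/\log K\le\sqrt{\log T}$ epochs. So the main strategy has regret at most
$$M_\delta\frac{\kappa_\alpha}2\log T+O\big(\sqrt{\log T}\,\log\log T\big).$$

Suppose instead that regularity fails at some $t<T$. Consider the strategy that runs the smoothed leader and restarts it after trial $t$. By Theorem 3, its loss is at most
$$L_t^*+B_T+\big(L_T^*-L_t(U_T)\big)+B_T\le L_T^*-\log T.$$

Finally, mix the main strategy, with weight $\frac12$, and all restart strategies, each with weight at least $\frac1{2T}$. On irregular sequences the regret is at most $\log2$. On regular ones it exceeds the bound for the main strategy by at most $\log2$. Hence $\limsup_T R_T(\alpha)/\log T\le M_\delta\kappa_\alpha/2$, and $M_\delta\to1$ as $\delta\to0$. $\square$

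## 4 Discussion of the Loss Family

**Rényi divergences** For a dyad $X$, the loss $\ell(W,X)$ is the Petz-Rényi divergence of order $1-\alpha$ from $X$ to $W$. Our range of $\alpha$ corresponds to the orders in $[0,2]$, for which this divergence obeys data processing [14]. At $\alpha=1$, the quantity $e^{-\ell(W,xx^\top)}$ is the probability of observing $x$ when $W$ is measured. At $\alpha=-1$, it is the largest weight that $xx^\top$ can have in a mixture equal to $W$.

**Properness** A loss is proper if its expectation is always minimized by the mean outcome. No loss with $\alpha\ne0$ is proper, even on dyads. Let $x$ be uniform on the two vectors $(\sqrt3\,e_1\pm e_2)/2$, so that the mean is $M=\operatorname{diag}(\frac34,\frac14,0,\dots,0)$. Predicting $M$ costs the Rényi entropy of $(\frac34,\frac14)$ of order $1+\alpha$. Predicting $W\propto M^{1/(1-\alpha)}$, read as $e_1e_1^\top$ when $\alpha=1$, costs the Rényi entropy of order $1/(1-\alpha)$. The second order is larger, so the second cost is strictly smaller.

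For $\alpha<0$, no reparametrization of the predictions repairs this. The distribution with weights $\frac34,\frac14$ on $e_1,e_2$ has the same mean, and by Lemma 1(a) its unique best prediction is $M$. So the best prediction is not a function of the mean. Theorem 1 thus gives a FML, in the sense proven in [10] for Laplace and KT, with neither properness nor the mean as a sufficient statistic.

**Computation** For $\alpha\notin\{0,1\}$ the leader is a Petz-Augustin mean, which in general must be computed from all past outcomes. A linearly convergent iteration is known when $\alpha<\frac12$ [5]. The strategies of Theorems 1 and 3 need only the leader and do not use the horizon. The strategy of Section 3.4 uses the horizon, and we make no claim about its efficiency.

## 5 Conclusion

Among the losses $-\frac1\alpha\log\operatorname{tr}(XW^\alpha)$ with $|\alpha|\le1$, eigenvectors leave the leading term of the minimax regret unchanged exactly when $\alpha\le0$. Beyond that point their price is given by (1).

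For $\alpha<0$ we proved exact equality for Laplace and KT, but for the minimax regret only equality up to $O(1)$. We do not know whether that equality is exact. For $0<\alpha<1$ we do not know whether the $o(\log T)$ term in Theorem 4 is bounded, or whether a simple horizon-free strategy attains $\kappa_\alpha$.

## A Proof of Lemma 1

For $\alpha=0$, part (a) is an identity, because $U_t$ is the average outcome. For $\alpha\neq0$ we use the fixed point equation of [4, 12], which we rederive below:
$$G:=\sum_{s\le t}\frac{X_s}{\operatorname{tr}(X_sU_t^\alpha)}=t\,U_t^{1-\alpha}.\tag{7}$$

**Case $0<\alpha<1$.** The matrix $U_t^\alpha$ maximizes $\sum_s\log\operatorname{tr}(X_sP)$ over the convex set $\{P\succeq0:\operatorname{tr}P^{1/\alpha}\le1\}$. Hence it also maximizes $\operatorname{tr}(GP)$ there, with value $t$. The equality case of Hölder's inequality gives (7). It follows that $\sum_s(1-r_s)=\alpha tD_\alpha(U_t,U)$. Part (a) now follows from $-\log r\ge1-r$.

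For (b), compare the leader with $(1-\varepsilon)U_t+\varepsilon U$. By (P3), $\sum_s\log(1-\varepsilon+\varepsilon r_s^{1/\alpha})\le0$. Letting $\varepsilon\to0$ gives $\sum_sr_s^{1/\alpha}\le t$. Therefore
$$\sum_s\Big(r_s^{1/\alpha}-1-\frac{r_s-1}\alpha\Big)\le tD_\alpha(U_t,U).$$
The summand is convex in $r_s$, with minimum $0$ and positive second derivative at $r_s=1$. So it is at least a constant times $\min\{1,(r_s-1)^2\}$.

**Case $\alpha=-\beta<0$.** Assume first that $U$ and all $X_s$ are positive definite. Then so is $V:=U_t$, since singular matrices have infinite loss. The matrix $V^{-\beta}$ minimizes $\sum_s\log\operatorname{tr}(X_sP)$ subject to $\operatorname{tr}P^{-1/\beta}=1$, and the Lagrange condition is (7). So the density matrices
$$Y_s:=\frac{V^{-\beta/2}X_sV^{-\beta/2}}{\operatorname{tr}(X_sV^{-\beta})}$$
sum to $tV$. With $M:=V^{\beta/2}U^{-\beta}V^{\beta/2}$, Jensen's inequality gives
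$$L_t(U)-L_t^*=\frac1\beta\sum_s\log\operatorname{tr}(Y_sM)\ge\frac t\beta\operatorname{tr}(V\log M).$$
Hiai and Petz [9] proved that
$$\tfrac1p\operatorname{tr}\big(A\log(A^{p/2}B^pA^{p/2})\big)\ge\operatorname{tr}\big(A(\log A+\log B)\big)$$
for positive definite $A,B$ and $p>0$. Taking $A=V$, $B=U^{-1}$ and $p=\beta$ gives (a).

For general data, apply this to the outcomes $(1-\varepsilon)X_s+\varepsilon I/n$, and let $V$ be a limit point of their leaders as $\varepsilon\to0$. Lower semicontinuity gives $L_t(U)\ge L_t(V)+tD_0(V,U)$ for positive definite $U$. Applying this to $(U+\varepsilon I)/(1+n\varepsilon)$ and taking the limit extends it to all $U$. Hence $V$ is the unique leader, and (a) holds. $\square$

## B Proof of Lemma 2

Fix a unit vector $x$, and let $a:=x^\top Vx$ and $b:=x^\top Ux$. For $0\le\alpha<1$, the data processing inequality [14] states that
$$D_\alpha(V,U)\ge k_\alpha(b):=D_\alpha\big(\operatorname{diag}(a,1-a),\operatorname{diag}(b,1-b)\big).$$
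It suffices to bound $be^{-\tau k_\alpha(b)}$. We use the function $\gamma(\nu):=(\nu+1)^{\nu+1}/(e\nu^\nu)$ for $\nu\ge0$. Since $\log\gamma(\nu)=\int_\nu^{\nu+1}\log u\,du$, we have
$$\log\frac{\gamma(\nu)}{\nu+1/2}=\int_0^{1/2}\log\Big(1-\frac{u^2}{(\nu+1/2)^2}\Big)du.$$
So $\gamma(\nu)/(\nu+\frac12)$ is increasing and at most one.

For $\alpha=0$, the maximum over $b$ is attained at $b=\frac{\tau a+1}{\tau+1}$. Hence
$$be^{-\tau k_0(b)}\le\frac{\gamma(\tau a)}{\gamma(\tau)}\le\frac{\tau a+1/2}{\tau+1/2}=a+\frac{1-a}{2\tau+1}.$$

For $0<\alpha<1$, the case $b\le a$ is trivial and the case $a=0$ follows by continuity. So let $0<a<b$. We have $k_\alpha(a)=k_\alpha'(a)=0$, and for $a\le u<1$,
$$\frac{k_\alpha''(u)}{1-\alpha}=\frac{a^{1-\alpha}}{u^{2-\alpha}}+\frac{(1-a)^{1-\alpha}}{(1-u)^{2-\alpha}}\ge\frac a{u^2}+\frac1{1-a}\ge\frac a{(1-a)u^2}.$$
Integrating twice gives $\tau k_\alpha(b)\ge\lambda\big(b-a-a\log\frac ba\big)$ with $\lambda:=\frac{(1-\alpha)\tau}{1-a}$. The resulting bound on $be^{-\tau k_\alpha(b)}$ is largest at $b=a+1/\lambda$. Therefore
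$$be^{-\tau k_\alpha(b)}\le\frac{\gamma(\lambda a)}\lambda\le a+\frac1{2\lambda}=a+\frac{1-a}{2(1-\alpha)\tau}.\qquad\square$$

## C Proof of Lemma 3

Let $\psi(a):=(a+\varphi)^{\alpha/2}$. Suppose that
$$\|\psi(U)-\psi(U')\|_F^2\le\delta^2\varphi^\alpha/9.\tag{8}$$
Since $\psi(U')\succeq\varphi^{\alpha/2}I$, we get $|\psi(U)x|\le(1+\delta/3)|\psi(U')x|$ for all $x$. Squaring gives the inequality that defines a cell, so it suffices to verify (8).

Write $U=\sum_ia_iu_iu_i^\top$ and $U'=\sum_jb_ju_j'u_j'^\top$. The left side of (8) equals $\sum_{i,j}(u_i^\top u_j')^2(\psi(a_i)-\psi(b_j))^2$. For $p\ge q>0$ we have $p^\alpha-q^\alpha\le(p-q)p^{\alpha-1}$. Applied to $\sqrt{a+\varphi}$ and $\sqrt{b+\varphi}$, this yields
$$(\psi(a)-\psi(b))^2\le\frac{(\sqrt a-\sqrt b)^2}{(\max(a,b)+\varphi)^{1-\alpha}}.\tag{9}$$
So (8) holds whenever $h(U,U')\le\delta\sqrt\varphi/3$. In the Euclidean coordinates $\sqrt U$, the set $\mathcal B$ lies in a ball of radius $\sqrt{\Lambda K\varphi}$. It is therefore covered by $O(\sqrt{\Lambda K})^{n^2}=K^{O(1)}$ cells.

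Now let $U,U'\in\mathcal B$ both avoid the stated interval. The pairs with $a_i,b_j\le\varphi/K$ contribute at most $n\varphi^\alpha/K^2$ in total. All other pairs have $\max(a_i,b_j)\ge K^{2/(1-\alpha)}\varphi$. By (9) they contribute at most $4\Lambda K\varphi/(K^2\varphi^{1-\alpha})=4\Lambda\varphi^\alpha/K$. Both amounts are $o(\varphi^\alpha)$, so (8) holds for large $T$. $\square$

## D Proof of Lemma 4

**A convex domain.** For positive definite $Q$, let $z(Q):=\operatorname{tr}Q^{1/\alpha}$, a convex function, and let $V(Q):=Q^{1/\alpha}/z(Q)$. For $U\in\mathcal C$ put
$$\bar U:=\frac{U+\varphi I}{1+n\varphi},\qquad Q(U):=\frac{\bar U^\alpha}{\operatorname{tr}(U_t^{1-\alpha}\bar U^\alpha)},$$
so that $V(Q(U))=\bar U$. Let $\mathcal K$ be the convex hull of $Q(\mathcal C)$. Because $\mathcal C$ is a cell, $Q\preceq\rho Q'$ for all $Q,Q'\in\mathcal K$.

The set $\mathcal K$ lies in the $d$-dimensional hyperplane $\operatorname{tr}(U_t^{1-\alpha}Q)=1$, so $z\ge1$ on $\mathcal K$ by Hölder's inequality. Since $h(U,\bar U)^2\le2n\varphi$, (3) shows that the denominator of $Q(U)$ is $1-O(\Lambda/t)$. Thus
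$$1\le z\le1+O(\Lambda/t)\quad\text{on }\mathcal K.\tag{10}$$
For $Q,Q'\in\mathcal K$, abbreviate the values of $z(\cdot)$ and $V(\cdot)$ by $z,z'$ and $V,V'$. The AM-GM inequality bounds the Bregman divergence of $z$ from below:
$$z'-z-\langle\nabla z(Q),Q'-Q\rangle=\frac{(1-\alpha)z+\alpha z'-z^{1-\alpha}z'^{\,\alpha}\operatorname{tr}(V^{1-\alpha}V'^{\,\alpha})}\alpha\ge D_\alpha(V,V').\tag{11}$$

**Coordinates.** Let $k\le d$ be the dimension of $\mathcal K$. As for barycentric spanners [2], choose $Q^i=Q(U^i)$ with $U^0,\dots,U^k\in\mathcal C$ spanning a simplex of maximal volume. By Cramer's rule, each $Q\in\mathcal K$ equals $Q^0+\sum_{i=1}^k\xi_i(Q^i-Q^0)$ with $\xi=\xi(Q)\in[-1,1]^k$.

Renumber the outcomes of the epoch as $X_1,\dots,X_N$, where $N\le Kt$. The leaders keep their original indices. Define $g_s\in\mathbb R^k$ by $g_{s,i}:=\operatorname{tr}(X_sQ^i)/\operatorname{tr}(X_sQ^0)-1$. Then $|g_{s,i}|\le\rho-1$, and on $\mathcal K$,
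$$\frac{\operatorname{tr}(X_sQ)}{\operatorname{tr}(X_sQ^0)}=1+g_s^\top\xi\in[1/\rho,\rho].$$
We claim that on regular sequences
$$\sum_{s\le N}|g_s|^2=O(K\Lambda).\tag{12}$$
Let $t'=t+N$. By (6) and the triangle inequality, $h(U_{t'},\bar U^i)^2=O(\Lambda/t)$. Let $r_s^i$ be the ratios of Lemma 1(b) for $\bar U^i$ at time $t'$. That lemma and (3) give $\sum_s\min\{1,(r_s^i-1)^2\}=O(K\Lambda)$. Hence only $O(K\Lambda)$ trials have some $|r_s^i-1|>\frac12$, and each of them contributes $O(1)$ to (12). In the other trials, $1+g_{s,i}=(1+O(\Lambda/t))\,r_s^i/r_s^0$, so
$$|g_{s,i}|=O\big(|r_s^i-1|+|r_s^0-1|+\Lambda/t\big).$$
Summing the squares proves (12).

**The strategy.** Let $m:=t/\Lambda\ge1$. On $\mathcal K$ define
$$f_s(Q):=-\tfrac1\alpha\log\operatorname{tr}(X_sQ)+z(Q)-1,\qquad F_s(Q):=m(z(Q)-1)+\frac{|\xi(Q)|^2}{2\alpha}+\sum_{u\le s}f_u(Q).$$
Let $Q_s$ minimize $F_s$ over $\mathcal K$, and put $V_s:=V(Q_s)$ and $\xi^s:=\xi(Q_s)$. Set $\theta:=\alpha\kappa_\alpha/d$. By (1), $1-\theta=(1-\alpha)\kappa_\alpha/(n-1)$. In trial $s+1$ the strategy predicts with
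$$W_s:=\theta V_s+(1-\theta)V_s^{[\tau_s]},\qquad\tau_s:=\frac{m+s}{1-\theta}.$$

**Analysis.** We have $f_s(Q)-\ell(V(Q),X_s)=z-1-\log z$, which lies in $[0,O(\Lambda^2/t^2)]$ by (10). Also $\ell(\bar U,X)\le\ell(U,X)+n\varphi$ by (P1). Since $t\ge K^2$ and $N\le Kt$, it follows that
$$F_N(Q_N)-F_0(Q_0)\le F_N(Q(U_T))\le\sum_{s\le N}\ell(U_T,X_s)+O(1).\tag{13}$$

Fix $s<N$, and write $X=X_{s+1}$, $g=g_{s+1}$, $\Delta=\xi^{s+1}-\xi^s$ and $A_s=I+\sum_{u\le s}g_ug_u^\top$. On $\mathcal K$, the Hessian of $-\log(1+g_u^\top\xi)$ is at least $g_ug_u^\top/\rho^2$. First-order optimality of $Q_s$ and (11) therefore give
$$F_s(Q_{s+1})-F_s(Q_s)\ge(m+s)D_\alpha(V_s,V_{s+1})+\frac{\Delta^\top A_s\Delta}{2\alpha\rho^2}.\tag{14}$$
Each term on the right pays for one component of $W_s$. For the smoothed component, (5) gives
$$(1-\theta)\big[\ell(V_s^{[\tau_s]},X)-\ell(V_{s+1},X)\big]\le(m+s)D_\alpha(V_s,V_{s+1})+\frac{(1-\theta)^2(n-1)}{2(1-\alpha)(m+s)}.$$
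For the other component,
$$\begin{aligned}\theta\big[\ell(V_s,X)-\ell(V_{s+1},X)\big]-\theta\log\frac{z(Q_s)}{z(Q_{s+1})}&=\frac\theta\alpha\log\frac{1+g^\top\xi^{s+1}}{1+g^\top\xi^s}\le\frac{\theta\rho}\alpha|g^\top\Delta|\\&\le\frac{\Delta^\top A_s\Delta}{2\alpha\rho^2}+\frac{\theta^2\rho^4}{2\alpha}\,g^\top A_s^{-1}g.\end{aligned}$$
Add these two bounds. Using convexity of $\ell$, (14), and $\ell(V_{s+1},X)\le f_{s+1}(Q_{s+1})$, we obtain
$$\ell(W_s,X)\le F_{s+1}(Q_{s+1})-F_s(Q_s)+\theta\log\frac{z(Q_s)}{z(Q_{s+1})}+\frac{(1-\theta)^2(n-1)}{2(1-\alpha)(m+s)}+\frac{\theta^2\rho^4}{2\alpha}\,g^\top A_s^{-1}g.$$

Now sum over $s<N$. The terms in $F$ and $z$ telescope, and are bounded by (13) and (10). Next, $\sum_s\frac1{m+s}\le1+\log(1+K\Lambda)$. For the last term we use the log-determinant argument of [8]. From $y\le(1+y)\log(1+y)$, $|g|^2\le d(\rho-1)^2$ and (12),
$$\sum_sg_{s+1}^\top A_s^{-1}g_{s+1}\le\big(1+d(\rho-1)^2\big)\log\det A_N\le\big(1+d(\rho-1)^2\big)\,d\log O(K\Lambda).$$
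The excess loss over $U_T$ is thus at most
$$\frac{M_\delta}2\Big(\frac{(1-\theta)^2(n-1)}{1-\alpha}+\frac{\theta^2d}\alpha\Big)\log K+O(\log\log T).$$
By the choice of $\theta$, the parenthesis equals $\kappa_\alpha^2\big(\frac{1-\alpha}{n-1}+\frac\alpha d\big)=\kappa_\alpha$. $\square$

## E The Upper Bound for $\alpha=1$

We use a mixture over bases, as in universal quantum coding [7]. Predicting with matrices that are diagonal in a fixed orthonormal basis is portfolio selection with $n$ assets. The Dirichlet$(\frac12)$ universal portfolio has regret at most $\frac{n-1}2\log(T+1)+\log2$ for that problem [6]. We mix these strategies over a Haar-distributed basis.

Let $G_t:=X_t/\operatorname{tr}(X_tU_T)$ and $M:=TI-\sum_tG_t$. Optimality of $U_T$ gives $0\preceq M\preceq TI$. Since $\operatorname{tr}(MU_T)=0$, we also have $M^{1/2}U_T^{1/2}=0$.

Let $O$ be orthogonal with $\|O-I\|_{\rm op}^2\le\frac1{4nT}$, and put
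$$r_t:=\operatorname{tr}(G_tOU_TO^\top)=\|G_t^{1/2}OU_T^{1/2}\|_F^2.$$
Then
$$\sum_t(\sqrt{r_t}-1)^2\le\sum_t\frac{\operatorname{tr}G_t}{4nT}\le\frac14,\qquad\sum_t(1-r_t)=\|M^{1/2}(O-I)U_T^{1/2}\|_F^2\le\frac14.$$
For $\sqrt r\ge\frac12$ we have $-\log r\le1-r+3(\sqrt r-1)^2$. Hence $L_T(OU_TO^\top)\le L_T^*+1$.

The orthogonal group has dimension $n(n-1)/2$, so these $O$ have Haar measure $\Omega(T^{-n(n-1)/4})$. The regret of the mixture is therefore at most
$$\Big(\frac{n(n-1)}4+\frac{n-1}2\Big)\log T+O(1)=\frac d2\log T+O(1).\qquad\square$$
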